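\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Opt}{\mathrm{Opt}}

\title{A Converse to the Sublattice Theorem for\\ Maximum Weight Stable Matching,\\ with Tight Bounds on Agents and Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai and Vazirani showed that the maximum weight stable matchings of an instance form a sublattice of its stable matching lattice, described by a poset of meta-rotations. We determine the worst-case cost, up to constant factors, of going in the opposite direction.
\begin{itemize}
\item Every sublattice of an instance with $n$ boys and $n$ girls corresponds bijectively, by restriction, to the maximum weight stable matchings of an enlarged instance with $O(n^{3/2})$ agents and weights in $\{-1,0\}$. We construct a sublattice that needs $\Omega(n^{3/2})$ agents, even with real weights and even if only an isomorphic lattice is required.
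\item A real weight function can be replaced by $k$ lexicographically ordered integer weight functions of magnitude $O(n^{1/k})$ without changing the optimal matchings. We construct an example that needs magnitude $\Omega(n^{1/k})$, even if all preference lists may be rewritten and $O(\sqrt n)$ agents added.
\item Every poset with $r$ elements and width $\omega$ is the rotation poset of an instance with $O(\sqrt{r\omega})$ agents. Some such posets need $\Omega(\sqrt{r\omega})$ agents, even as meta-rotation posets.
\end{itemize}
\end{abstract}

\section{Introduction}

Stable matching goes back to Gale and Shapley (1962) \cite{GS62}, and its lattice structure to Conway, as reported by Knuth (1976) \cite{Knu76}. Knuth asked which distributive lattices arise in this way, and Blair \cite{Bla84} proved that all finite ones do.

Mai and Vazirani \cite{MV18} put weights on the pairs. They showed that the stable matchings of maximum weight form a sublattice, which is traversed by meta-rotations. Among their applications are desirable and undesirable pairs, which have weights $1$ and $-1$, and the optimization of two objectives in order of priority.

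On a fixed instance, the converse of their theorem is false. Place side by side two instances that each have two stable matchings. Three of the four resulting matchings form a chain, and every weight function for which these three are optimal makes the fourth optimal too. In this paper we show that the converse holds once agents may be added, and we answer three quantitative questions:
\begin{itemize}
\item How many agents does it take to turn a sublattice into a set of maximum weight stable matchings?
\item How large must the weights be, and how much do several objectives help?
\item How small can an instance with a given meta-rotation poset be?
\end{itemize}

\subsection{Problem definitions}

An instance $I$ of \emph{size} $n$ has a set $B$ of $n$ boys and a set $G$ of $n$ girls, all with complete strict preference lists. Its lattice of stable matchings is $\Lc(I)$. A \emph{sublattice} is a nonempty subset closed under meet and join.

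For $w:B\times G\to\mathbb R$, let $\Opt(I,w)$ be the set of stable matchings $M$ that maximize $w(M)=\sum_{bg\in M}w_{bg}$. More generally, $\Opt(I,w_1,\dots,w_k)$ is the set of stable matchings that maximize $(w_1(M),\dots,w_k(M))$ lexicographically. The case $k=2$ is the bi-objective problem of \cite{MV18}. We call all these sets \emph{optimal sets}. For small $\varepsilon>0$ we have $\Opt(I,w_1,\dots,w_k)=\Opt(I,\sum_i\varepsilon^iw_i)$, so several objectives matter only when the weights are restricted.

Let $\Kc$ be a sublattice of $\Lc(I)$, and let $\Kc^*$ be an optimal set of an instance $I^*$ whose boys include $B$ and whose girls include $G$.
\begin{itemize}
\item $\Kc^*$ \emph{projects onto} $\Kc$ if the restriction map $M\mapsto M\cap(B\times G)$ maps $\Kc^*$ onto $\Kc$. The lists of $I^*$ may be unrelated to those of $I$.
\item $\Kc^*$ \emph{realizes} $\Kc$ if, in addition, this map is injective and deleting the new agents from $I^*$ gives $I$. The map is then a lattice isomorphism.
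\end{itemize}

\subsection{Overview of results and technical ideas}

We begin with the number of agents. Suppose each boy has at most $d$ partners in the matchings of $\Kc$, where $2\le d\le n$. The worst-case size of a smallest realization is $\Theta(n\sqrt d)$, which is $\Theta(n^{3/2})$ for $d=n$ (Theorem~\ref{thm:agents}). The reason for both bounds is that a boy-girl pair can enforce one precedence constraint, whereas a sublattice can have order $n^2d$ of them. If a projection is enough, we prove the lower bound $\Omega(n\sqrt{d/\log n})$. For this relaxed notion we do not close the remaining gap of $\sqrt{\log n}$.

We next turn to the weights. For ideal cuts, as for bipartite perfect matchings, every optimal set can be obtained with weights in $\{-1,0\}$. Stable matchings behave differently. With $k$ objectives, the magnitude of integer weights needed in the worst case is $\Theta(n^{1/k})$. With desirable and undesirable pairs alone, the number of objectives needed is $\Theta(\log n)$ (Theorem~\ref{thm:weights}). The upper bound expands a circulation into digits that are themselves circulations. The lower bound makes an instance move in step with its mirror image. Under any preference lists, only $O(n)$ pairs are in a position to stop one designated half from running ahead, so the weights must stop it at the other $\Omega(n^2)$ steps.

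Finally, we consider lattices up to isomorphism. For posets with $r$ elements and width $\omega$, the worst-case size is between $\sqrt{r\omega}$ and $9\sqrt{r\omega}$, with or without weights (Theorem~\ref{thm:posets}). The main step is to represent a chain of length $\ell$ by $O(\sqrt\ell)$ agents so that the cover relations between any two chains can be given distinct pairs.

\subsection{Related results}

Irving and Leather \cite{IL86} and Gusfield, Irving, Leather and Saks \cite{GILS87} made Blair's theorem efficient, with instances of size $O(r^2)$ for a poset with $r$ elements. Spending two couples on each element brings this to $O(r)$; compare Feder \cite{Fed92}. We know of no earlier general bound that improves on this for small width. Cheng and Rosenbaum \cite{CR21} study which posets arise from restricted preferences. En and Faenza \cite{EF25} use auxiliary agents and choice functions to represent non-distributive lattices. Sublattices are central to robust stable matching \cite{GMRV26}, and forbidden pairs are studied in \cite{DFFS03}. We are not aware of an earlier superlinear lower bound on the size of a realization, or of an earlier lower bound on the weights.

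Optimization over closed sets of rotations is due to Irving, Leather and Gusfield \cite{ILG87}. Optimal sets are faces of the stable matching polytope \cite{VV89,Rot92}, which is affinely equivalent to an order polytope \cite{Sta86,ACF18}. The upper bound in Theorem~\ref{thm:weights} for $k=1$ is an immediate consequence of the linear description of this polytope, and we claim no novelty for it.

We also borrow several standard ideas. The view of a pair as an implication between rotations underlies the rotation digraph of \cite{GI89} and the 2-SAT formulation of \cite{Fed92}. The instance in Section~\ref{sec:layers} is the doubling family of \cite{IL86}. Lemma~\ref{lem:covers} uses the contraction of Picard and Queyranne \cite{PQ80}, as \cite{MV18} does, and the bound for projections is a Shannon-type count.

\section{Preliminaries}

\subsection{The lattice of stable matchings}

A pair \emph{blocks} a perfect matching if its two members prefer each other to their partners. A perfect matching with no blocking pair is \emph{stable}. We write $M\preceq M'$ if every boy weakly prefers $M$ to $M'$. The meet $M\wedge M'$ gives each boy the better of his two partners, and the join $M\vee M'$ gives him the worse.

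\begin{lemma}[\cite{Knu76,GI89}]\label{lem:opposite}
Let $M,M'$ be stable and $bg\in M\setminus M'$. Then one of $b,g$ prefers $M$ and the other prefers $M'$. Moreover, for any stable $M,M'$, we have $M\preceq M'$ if and only if every girl weakly prefers $M'$ to $M$.
\end{lemma}

A subset of a poset is \emph{closed} if it contains the predecessors of its elements. Every finite distributive lattice is isomorphic to the lattice of closed sets of a poset, which is unique up to isomorphism \cite{Bir37}. We call it the \emph{poset of the lattice}.

\subsection{The rotation poset}

A \emph{rotation} exposed in a stable matching $M$ is a cyclic sequence of pairs $b_ig_i\in M$ in which $g_{i+1}$ is the first girl on the list of $b_i$ who prefers $b_i$ to her partner. Eliminating it moves each $b_i$ to $g_{i+1}$.

\begin{lemma}[\cite{GI89}, Chapters 2 and 3]\label{lem:rot}
The rotations of an instance of size $n$ form a poset $\Pi$ with the following properties.
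\begin{enumerate}
\item Eliminating the rotations of a closed set from the boy-optimal matching gives an isomorphism from the closed sets of $\Pi$ to $\Lc(I)$.
\item Every sequence of eliminations from the boy-optimal to the girl-optimal matching is a linear extension of $\Pi$.
\item The rotations that move a given agent form a chain.
\item $\Pi$ has $O(n^2)$ cover relations.
\end{enumerate}
\end{lemma}

An \emph{event of a boy} $b$ is a statement ``$b$ has $g'$ or a worse partner''. An \emph{event of a girl} $g$ is a statement ``$g$ has $b'$ or a better partner''. By Lemma~\ref{lem:rot}, on stable matchings each event is either constant or equivalent to ``$\rho$ has been eliminated'' for some rotation $\rho$. Conversely, ``$\rho$ has been eliminated'' is an event of every agent that $\rho$ moves.

\subsection{Optimal sets are faces}

Every optimal set is a sublattice \cite{MV18}. Its poset is the \emph{meta-rotation poset}; we leave out the two terminal elements that \cite{MV18} includes. For a perfect matching $M$, let
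\[
\sigma_{bg}(M)=[\,g\text{ has a partner better than }b\,]-[\,b\text{ has a partner worse than }g\,].
\]
This is linear in the incidence vector of $M$. The convex hull of the stable matchings is the set of doubly stochastic matrices that satisfy $\sigma_{bg}\ge0$ for all pairs $bg$ \cite{VV89,Rot92}. A face is obtained by making some inequalities tight, so we have:

\begin{lemma}\label{lem:face}
For every optimal set $\Kc$ of $I$ there are $Z,T\subseteq B\times G$ such that
\[
\Kc=\{M\in\Lc(I): M\cap Z=\emptyset \text{ and } \sigma_e(M)=0 \text{ for all } e\in T\}.
\]
\end{lemma}

\begin{lemma}\label{lem:covers}
A meta-rotation poset of an instance of size $N$ has $O(N^2)$ cover relations.
\end{lemma}

\begin{proof}
Direct the cover relations of $\Pi$ upward. Add a source with an arc to every rotation, and a sink with an arc from every rotation. The closed sets are the vertices of the polytope given by $x_u\ge x_v$ for all arcs $uv$, with $x=1$ at the source and $x=0$ at the sink \cite{Sta86}. The weight of a matching is an affine function of $x$. Hence the optimal closed sets are those for which a certain set of arcs is tight.

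Add the reverses of these arcs, contract the strongly connected components, and delete the components of the source and the sink. The optimal set is isomorphic to the lattice of closed sets of the remaining DAG. Every cover relation of its reachability order is an arc of the DAG. Every such arc comes from a cover relation of $\Pi$, because the reversed arcs lie inside components. Now apply Lemma~\ref{lem:rot}(4).
\end{proof}

\section{Building Instances: Sequences, Implications and Layers}

\subsection{A sequence of matchings defines an instance}

Call a sequence $N_0,\dots,N_\ell$ of perfect matchings \emph{simple} if a pair that is dropped never returns, and each symmetric difference $N_{j-1}\triangle N_j$ is a single cycle. The passage from $N_{j-1}$ to $N_j$ is \emph{step} $j$. In the \emph{instance of the sequence}, each boy lists his partners in order of appearance, and each girl lists hers in reverse order of appearance. Everyone else follows in any order.

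\begin{lemma}\label{lem:seq}
In the instance of a simple sequence, all $N_j$ are stable and the rotations are exactly the steps. If every two consecutive steps move a common boy, there are no other stable matchings.
\end{lemma}

\begin{proof}
A pair that blocks $N_j$ would have to occur before time $j$, by the boy's list, and after time $j$, by the girl's list. Since dropped pairs never return, there is no such pair.

In each step, every moving boy passes to the next girl on his list, and she prefers him to her present partner. The step is a single cycle, so it is a rotation. The matching $N_0$ gives every boy his first choice, and $N_\ell$ gives every girl hers. By Lemma~\ref{lem:rot}(2), there are no further rotations. The last claim follows from Lemma~\ref{lem:rot}(3).
\end{proof}

\subsection{Each pair can carry one implication}

Take instances on disjoint sets of agents, called \emph{blocks}. A pair whose members lie in different blocks is a \emph{cross pair}. An \emph{implication carried by} a cross pair $bg$ is a statement
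\[
b\text{ has }g'\text{ or a worse partner}\ \Longrightarrow\ g\text{ has }b'\text{ or a better partner},
\]
where $g'$ is in the block of $b$ and $b'$ is in the block of $g$.

Given implications carried by distinct pairs, we \emph{glue} the blocks as follows. For each implication, insert $g$ in the list of $b$ above $g'$ and below all girls of his block whom he prefers to $g'$. Insert $b$ in the list of $g$ below $b'$ and above all boys of her block whom she ranks below $b'$. Complete the lists by appending the missing agents. A perfect matching is \emph{consistent} if it has no cross pair, is stable within each block, and satisfies all the implications.

\begin{lemma}\label{lem:glue}
\begin{enumerate}
\item A perfect matching without cross pairs is stable in the glued instance if and only if it is consistent.
\item Suppose a consistent matching exists, and for each implication some consistent matching makes its premise false and its conclusion true. Then no stable matching has a cross pair.
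\end{enumerate}
\end{lemma}

\begin{proof}
(1) A cross pair that carries an implication blocks exactly when the premise is true and the conclusion is false. Any other cross pair cannot block, since its members rank each other below their own blocks.

(2) For each cross pair $bg$, the assumptions give a stable matching in which both $b$ and $g$ prefer their partners to each other. By Lemma~\ref{lem:opposite}, $bg$ lies in no stable matching.
\end{proof}

To \emph{pad} a construction is to add blocks of size one.

\subsection{A layered instance}\label{sec:layers}

Let $a\ge2$ be a power of two, and number both the boys and the girls $0,\dots,a-1$. The \emph{label} of the pair $bg$ is $b\oplus g$, the bitwise exclusive or. Boys prefer smaller labels and girls prefer larger ones. Let $L_t$ be the perfect matching formed by the pairs of label $t$.

For $1\le t<a$, the union $L_{t-1}\cup L_t$ consists of $a/2$ disjoint cycles of length four, each on two boys $b$ and $b\oplus(t-1)\oplus t$. We call the exchanges along these cycles the \emph{swaps of layer} $t$.

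\begin{lemma}\label{lem:layer}
Applying any set of swaps of layer $t$ to $L_{t-1}$ gives a stable matching.
\end{lemma}

\begin{proof}
All its pairs have label $t-1$ or $t$. A blocking pair would need a label smaller than $t$ and larger than $t-1$.
\end{proof}

\section{Sublattices: The Number of Agents}

\subsection{Every sublattice can be realized}

\begin{lemma}\label{lem:realize}
Let $I$ have size $n$, and let $\Kc$ be a sublattice of $\Lc(I)$ in which each boy has at most $d$ partners. Then $\Kc$ has a realization of size $(\lceil\sqrt d\,\rceil+2)\,n$ with a single weight function taking values in $\{-1,0\}$.
\end{lemma}

\begin{proof}
Call a pair \emph{used} if it lies in some member of $\Kc$. For a used pair $e$, let $M[e]$ be the meet of all members of $\Kc$ that contain $e$. Then $e\in M[e]\in\Kc$.

Take $m=\lceil\sqrt d\,\rceil+2$ copies of $I$ as blocks, indexed modulo $m$, one of which is $I$ itself. For every $i$ and every pair $bg$ of $I$, impose
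\begin{equation}\label{eq:sync}
b\text{ has }g\text{ or worse in copy }i\ \Longrightarrow\ g\text{ has }b\text{ or better in copy }i+1 .
\end{equation}
This leaves $m(m-2)\ge d$ ordered pairs of distinct copies. Choose $d$ of them, say $(i_1,i'_1),\dots,(i_d,i'_d)$. Number the used pairs of each boy. If $bg'$ is the $j$th used pair of $b$, impose for every girl $g$
\begin{equation}\label{eq:force}
b\text{ has }g'\text{ or worse in copy }i_j\ \Longrightarrow\ g\text{ has her }M[bg']\text{-partner or better in copy }i'_j .
\end{equation}
No cross pair carries two implications. Glue the blocks. Give weight $0$ to the used pairs inside each copy, and weight $-1$ to all other pairs.

Let $M\in\Kc$, and place $M$ in every copy. Then \eqref{eq:sync} holds because $M$ is stable. If $b$ has $g'$ or worse in $M$, then $M\wedge M[bg']$ is a member of $\Kc$ that contains $bg'$. Hence $M[bg']\preceq M$, and \eqref{eq:force} holds by Lemma~\ref{lem:opposite}. By Lemma~\ref{lem:glue}, we get a stable matching of weight $0$, which is the maximum.

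Conversely, a stable matching of weight $0$ is consistent. Let $M_i$ be its part in copy $i$. Applying \eqref{eq:sync} to the pairs of $M_i$ shows that every girl weakly prefers $M_{i+1}$ to $M_i$. Going around the cycle, all $M_i$ equal one matching $M$, which consists of used pairs. By \eqref{eq:force} and Lemma~\ref{lem:opposite}, $M[e]\preceq M$ for every $e\in M$. Since $e\in M[e]$, it follows that $M=\bigvee_{e\in M}M[e]\in\Kc$.
\end{proof}

\subsection{Sublattices that need many agents}

\begin{lemma}\label{lem:many}
For $n\ge4$ and $2\le d\le n$, there is an instance of size $n$ with sublattices $\Kc,\Kc'$, in which each agent has at most $d$ partners, such that:
\begin{enumerate}
\item every instance with an optimal set isomorphic to $\Kc$ has size $\Omega(n\sqrt d)$;
\item every instance with an optimal set that projects onto $\Kc'$ has size $\Omega(n\sqrt{d/\log n})$.
\end{enumerate}
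\end{lemma}

\begin{proof}
Let $a$ be the largest power of two with $a\le n/2$, and let $h=\min(d,a)-1$. Then $a>n/4$ and $h\ge d/8$. Glue two copies of the layered instance with no implications, and pad to size $n$. For $1\le t\le h$ and $1\le i\le a/2$, let $x_{t,i}$ and $y_{t,i}$ be the $i$th swaps of layer $t$ in the two copies.

For $R\subseteq\{1,\dots,h\}\times\{1,\dots,a/2\}^2$, let $P_R$ be the poset on these swaps generated by
\[
x_{t,i}<x_{t',j}\ \text{ and }\ y_{t,i}<y_{t',j}\quad\text{for }t<t',\qquad\qquad x_{t,i}<y_{t,j}\quad\text{for }(t,i,j)\in R .
\]
In each copy, a closed set of $P_R$ consists of some complete initial layers and part of the next one. Applying these swaps gives a stable matching, by Lemmas~\ref{lem:glue} and~\ref{lem:layer}. The label of a boy's pair is the number of applied swaps that involve him, and his swaps form a chain. So distinct closed sets give distinct matchings, and intersection and union correspond to meet and join. We obtain a sublattice $\Kc_R$ with poset $P_R$, in which each agent has at most $h+1\le d$ partners.

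No generating relation decreases the layer. Hence a path of generating relations from $x_{t,i}$ to $y_{t,j}$ must consist of a single relation. It follows that every element of $R$ gives a cover relation of $P_R$, and that $\Kc_R$ determines $R$.

For (1), let $R$ contain all $ha^2/4=\Omega(n^2d)$ triples, and apply Lemma~\ref{lem:covers}.

For (2), give the new agents fixed names. There are $(N!)^{2N}$ instances of size $N$. Each has at most $4^{N^2}$ optimal sets, by Lemma~\ref{lem:face}. So the optimal sets of instances of size at most $N$ have $2^{O(N^2\log N)}$ different projections. There are $2^{ha^2/4}$ sublattices $\Kc_R$. If $N\le c\,n\sqrt{d/\log n}$ for a small absolute constant $c>0$, one of them is missed.
\end{proof}

Lemmas~\ref{lem:realize} and~\ref{lem:many} give:

\begin{theorem}\label{thm:agents}
Let $n\ge4$ and $2\le d\le n$. Among sublattices of instances of size $n$ in which each boy has at most $d$ partners, the worst-case size of a smallest realization is $\Theta(n\sqrt d)$. With no restriction on partners, it is $\Theta(n^{3/2})$.

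The upper bound uses weights in $\{-1,0\}$. The lower bound holds for real weights, for any number of objectives, and for every optimal set isomorphic to the sublattice. If only a projection is required, size $\Omega(n\sqrt{d/\log n})$ is still necessary in the worst case.
\end{theorem}

\section{Optimal Sets: The Magnitude of the Weights}

In this section $k$ and $W$ are positive integers. A weight function is \emph{$W$-bounded} if its values are integers in $[-W,W]$.

\subsection{Expanding a circulation into digits}

\begin{lemma}\label{lem:digits}
Let $I$ have size $n$, and suppose $W(W+1)^{k-1}\ge n$. Then every optimal set $\Kc$ of $I$ equals $\Opt(I,w_1,\dots,w_k)$ for some $W$-bounded $w_1,\dots,w_k$.
\end{lemma}

\begin{proof}
Take $Z$ and $T$ from Lemma~\ref{lem:face}, and put
\[
u_{bg}=[bg\in Z]+\#\{b'g\in T: g\text{ prefers }b\text{ to }b'\}-\#\{bg'\in T: b\text{ prefers }g'\text{ to }g\}.
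\]
Then $|u_{bg}|\le n$, and every perfect matching $M$ satisfies
\begin{equation}\label{eq:penalty}
u(M)=\sum_{e\in Z}[e\in M]+\sum_{e\in T}\sigma_e(M).
\end{equation}

We interpret this identity as a circulation. The nodes are the rotations, a source and a sink. For a stable matching $M$, let $X_\rho(M)$ indicate that $\rho$ has been eliminated, and let $X$ be $1$ at the source and $0$ at the sink. Each of the functions $[e\in M]$ and $\sigma_e(M)$ is a difference of two indicators of events or constants. So it equals $X_v-X_{v'}$ for some nodes $v,v'$, and we represent it by an arc from $v$ to $v'$. Loops and parallel arcs are allowed.

Create a \emph{weight arc} representing $[e\in M]$ for every pair $e$, and a separate \emph{penalty arc} for every term on the right of \eqref{eq:penalty}. Let $\tau_\alpha(M)\ge0$ be the function that arc $\alpha$ represents.

\textbf{Claim.} A vector $y$ on the arcs is a circulation, with negative values allowed, if and only if $\sum_\alpha y_\alpha\tau_\alpha(M)=0$ for all stable $M$.

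Indeed, in this sum the coefficient of $X_v$ is the net outflow at $v$. The functions $1$ and $X_\rho$, $\rho\in\Pi$, are linearly independent, as the initial segments of a linear extension show. The net outflows add up to zero, which takes care of the sink. This proves the claim.

By \eqref{eq:penalty}, the vector $z^{0}$ that is $1$ on each penalty arc and $-u_e$ on the weight arc of $e$ is an integer circulation. Let $q=W+1$. For $0\le j<k-1$, the integrality theorem for circulations gives an integer circulation $z^{j+1}$ that is obtained by rounding each entry of $z^j/q$ up or down. By induction, all entries of $z^j$ have absolute value at most $Wq^{k-1-j}$. Put $z^k=0$ and
\[
y^j=z^j-q\,z^{j+1}\qquad(0\le j<k).
\]
Each $y^j$ is an integer circulation with entries in $[-W,W]$. Let $w_{k-j}$ be its restriction to the weight arcs.

On a penalty arc, every $z^j$ is $0$ or $1$, and once it is $0$ it stays $0$. Let $A_j$ be the set of penalty arcs on which $z^j=1$. Then $\emptyset=A_k\subseteq\dots\subseteq A_0$, and $A_0$ contains all penalty arcs. Let $\Kc_j$ be the set of stable $M$ with $\tau_\alpha(M)=0$ for all $\alpha\in A_j$. Thus $\Kc_k=\Lc(I)$ and $\Kc_0=\Kc$.

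The vector $y^j$ is $1$ on $A_j\setminus A_{j+1}$, and $0$ on the penalty arcs outside $A_j$. By the claim, every $M\in\Kc_{j+1}$ satisfies
\[
w_{k-j}(M)=-\sum_{\alpha\in A_j\setminus A_{j+1}}\tau_\alpha(M).
\]
Since $\Kc_j\supseteq\Kc$ is nonempty, it is exactly the set of maximizers of $w_{k-j}$ over $\Kc_{j+1}$. Apply this for $j=k-1,\dots,0$.
\end{proof}

\subsection{An instance and its mirror image}

Let $n\ge4$ and $a=\lfloor n/4\rfloor$. The block $Y$ has boys $R_1,\dots,R_a,C_1,\dots,C_a$ and girls numbered $1-a,\dots,a$. Initially $R_p$ has girl $1-p$ and $C_q$ has girl $q$. There are $a^2$ steps $(p,q)$, taken in lexicographic order. In step $(p,q)$, the boys $R_p$ and $C_q$ exchange partners.

By induction, just before this step $R_p$ has girl $q-p$ and $C_q$ has girl $q-p+1$. The partners of $R_p$ therefore increase and those of $C_q$ decrease, so the sequence is simple. The block $X$ has the same sequence with the sexes interchanged, so its boys are numbered and its girls are called $R_p$ and $C_q$. Each block is given the instance of its sequence.

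Pad to size $n$. Let $N_j$ be the matching in which both blocks have made their first $j$ steps, and let
\[
\Kc_n=\{N_0,\dots,N_{a^2}\}.
\]
The lower bound rests on the following property.
\begin{equation}\label{eq:mirror}
\parbox{0.85\textwidth}{In each step, the two boys of $X$ who move and the two girls of $Y$ who move bear the same two consecutive numbers.}
\end{equation}

\begin{lemma}\label{lem:isopt}
$\Kc_n$ is an optimal set of an instance of size $n$.
\end{lemma}

\begin{proof}
Glue the blocks with two families of implications.
\begin{itemize}
\item If $Y$ has made step $(p,q)$, then so has $X$. This is carried by the boy $R_p$ of $Y$ and the girl $C_q$ of $X$.
\item For $p<a$, if $Y$ has made step $(p+1,1)$, then $X$ has made step $(p,a)$. This is carried by the boy $R_{p+1}$ of $Y$ and the girl $R_p$ of $X$.
\end{itemize}
Give the cross pairs weights so negative that all optimal matchings are consistent. A pair inside $Y$ gets as its weight the position of the girl in the boy's list before gluing. A pair inside $X$ gets minus that position. Padding pairs get $0$.

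Consider a consistent matching in which the blocks have made the sets of steps $S_X$ and $S_Y$. Each step moves two boys down by one position, so the weight is $2(|S_Y|-|S_X|)$. The first family says that $S_Y\subseteq S_X$. The matchings $N_j$ are consistent and have weight $0$, so the optimal matchings are those with $S_X=S_Y$.

In such a matching, step $(p,q+1)$ implies step $(p,q)$, because both move $R_p$. Step $(p+1,1)$ implies step $(p,a)$ by the second family. Hence the matching is some $N_j$.
\end{proof}

\subsection{Other preference lists do not help}

\begin{lemma}\label{lem:rigid}
If $\Kc_n$ is a sublattice for some preference lists on its agents, then its order under these lists is $N_0\prec\dots\prec N_{a^2}$ or the reverse.
\end{lemma}

\begin{proof}
The case $a=1$ is clear. Otherwise, fix $0<j<a^2$. Dropped pairs never return, so each member of $\Kc_n$ other than $N_{j-1},N_j,N_{j+1}$ has a pair that lies in none of these three. The three are therefore closed under meet and join, so they form a chain.

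Different steps move different two-element sets of boys of $Y$. Hence some boy has the same partner in $N_j$ and $N_{j+1}$, but a different one in $N_{j-1}$. So $N_{j-1}$ is not the middle element of the chain. By the same argument, neither is $N_{j+1}$. Thus $N_j$ lies between its two neighbors for every $j$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $I^*$ have size $n+s$ and let $w_1,\dots,w_k$ be $W$-bounded. If $\Kc^*=\Opt(I^*,w_1,\dots,w_k)$ projects onto $\Kc_n$, then
\[
(4W+1)^k\ \ge\ \frac{n^2}{28\,(n+s^2)} .
\]
\end{lemma}

\begin{proof}
Every member of $\Kc^*$ matches the old agents to each other, and restriction commutes with meet and join. So $\Kc_n$ is a sublattice for the lists that $I^*$ induces on the old agents. By Lemma~\ref{lem:rigid}, after reversing the numbering if necessary, $N_0\prec\dots\prec N_{a^2}$. Reversal preserves \eqref{eq:mirror}.

Let $N_j^*$ be the meet of all members of $\Kc^*$ that restrict to $N_j$. The matching $N_{j-1}^*\wedge N_j^*$ restricts to $N_{j-1}$, so $N_0^*\prec\dots\prec N_{a^2}^*$. Let $H_j$ be obtained from $N_{j-1}^*$ by making only the exchange of step $j$ inside $X$. Call $j$ \emph{exceptional} if a new agent has different partners in $N^*_{j-1}$ and $N^*_j$, or if $H_j$ is unstable.

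\textbf{Claim.} At most $6a+s^2$ steps are exceptional.

Along the chain, each new boy moves down among the $s$ new girls. So at most $s^2$ steps move a new agent. Take any other step $j$, and suppose $bg$ blocks $H_j$.
\begin{itemize}
\item Every girl is at least as well off in $H_j$ as in $N^*_{j-1}$. Since $bg$ does not block $N^*_{j-1}$, the boy $b$ is one of the two moving boys of $X$.
\item Every boy is at least as well off in $H_j$ as in $N_j^*$. Since $bg$ does not block $N_j^*$, the girl $g$ is one of the two moving girls of $Y$.
\end{itemize}
By \eqref{eq:mirror}, the numbers of $b$ and $g$ differ by at most one. There are at most $6a$ such pairs. Moreover, $b$ prefers $g$ to his partner in $N_j^*$, and by the stability of $N_{j-1}^*$ he prefers his partner there to $g$. So $j$ is the unique step at which $b$ passes $g$ on his list. Each pair thus accounts for at most one step, which proves the claim.

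Let $c_i(j)=w_i(H_j)-w_i(N^*_{j-1})$ be the change in $w_i$ caused by the $j$th exchange in $X$. An exchange involves four pairs, and a matching of $X$ has $2a$ pairs. Therefore
\[
|c_i(j)|\le4W\qquad\text{and}\qquad\sum_j c_i(j)\ge-4aW .
\]
If $j$ is not exceptional, then $H_j$ is stable. It is not optimal, because its restriction is not in $\Kc_n$. Hence $(c_1(j),\dots,c_k(j))$ has a nonzero entry, and the first such entry is at most $-1$.

Let $m_i$ count the steps $j$ that are exceptional or have a nonzero entry among $c_1(j),\dots,c_i(j)$. Then $m_0\le6a+s^2$ and $m_k=a^2$. For $1\le i\le k$,
\[
-4aW\ \le\ \sum_jc_i(j)\ \le\ 4Wm_{i-1}-(m_i-m_{i-1}).
\]
This says that $m_i+a\le(4W+1)(m_{i-1}+a)$. Consequently
\[
(4W+1)^k\ \ge\ \frac{a^2+a}{7a+s^2}\ =\ \frac{a+1}{7+s^2/a}.
\]
The lemma follows from $a+1\ge n/4$ and $a\ge n/7$.
\end{proof}

By Lemmas~\ref{lem:digits}, \ref{lem:isopt} and~\ref{lem:large} we get:

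\begin{theorem}\label{thm:weights}
Let $n\ge4$.
\begin{enumerate}
\item The least $W$ such that every optimal set of every instance of size $n$ is given, on that instance, by $k$ objectives that are $W$-bounded is $\Theta(n^{1/k})$. The constants do not depend on $k$.
\item With weights in $\{-1,0,1\}$, the number of objectives needed in the worst case is at most $\lceil\log_2n\rceil+1$ and at least $\log_5 n-O(1)$.
\end{enumerate}
Both lower bounds hold for the single family $\Kc_n$. They remain valid for projections from instances of size $n+O(\sqrt n)$ with arbitrary preference lists.
\end{theorem}

In particular, the bi-objective problem needs weights of magnitude $\Theta(\sqrt n)$ to express every optimal set. Lemma~\ref{lem:large} also shows that if $k$ and $W$ are both fixed, then $\Kc_n$ needs $\Omega(n)$ new agents.

\section{Posets: The Size of the Smallest Instance}

\subsection{A chain on few agents}

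\begin{lemma}\label{lem:chain}
For every $\ell\ge1$ there is a simple sequence with $\ell$ steps on at most $9\sqrt\ell$ boys, in which every two consecutive steps move a common boy. Its steps are divided into intervals, called \emph{rows}. Each row $t$ has its own boy $u_t$ and girl $v_t$, who move in every step of the row. No step moves $v_t$ to any of the boys $u_{t'}$.
\end{lemma}

\begin{proof}
Let $a$ be the least power of two with $a\ge\sqrt{2\ell}$. Take the agents of the layered instance, initially matched by $L_0$. For each $1\le t<a$, add two couples $u_tv_t$ and $u'_tv'_t$. The number of boys is less than $3a<9\sqrt\ell$.

Row $t$ takes $L_{t-1}$ to $L_t$ in $m+1$ steps, where $m=a/2$. Number the swaps of layer $t$ so that swap $j$ replaces $b_jg_j$ and $b'_jg'_j$ by $b_jg'_j$ and $b'_jg_j$. In the following table, each listed boy takes the present partner of the next listed boy, cyclically.
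\[
\begin{array}{l|l|l}
\text{step}&\text{boys}&\text{new pairs}\\ \hline
1&u_t,\ b_1,\ b'_1&u_tg_1,\ \ b_1g'_1,\ \ b'_1v_t\\
2\le j\le m&u_t,\ b_j,\ b'_j,\ b'_{j-1}&u_tg_j,\ \ b_jg'_j,\ \ b'_jv_t,\ \ b'_{j-1}g_{j-1}\\
m+1&u_t,\ u'_t,\ b'_m&u_tv'_t,\ \ u'_tv_t,\ \ b'_mg_m
\end{array}
\]
Thus $u_t$ and $v_t$ delay the formation of each pair $b'_jg_j$ by one step.

Every step is a single cycle. A pair of label $t\ge1$ is created only once, in row $t$. The swaps of a layer are disjoint, so the added agents never repeat a partner. Hence the sequence is simple.

Steps of the same row share the boy $u_t$. We choose the first swap of layer $t+1$ to be the one that contains the boy $b'_m$ of row $t$, so the last step of a row shares a boy with the first step of the next. There are $(a-1)(a/2+1)\ge a^2/2\ge\ell$ steps, and we keep the first $\ell$.
\end{proof}

\subsection{Cover relations can be given distinct pairs}

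\begin{lemma}\label{lem:posetup}
A poset $P$ with $r$ elements and width $\omega$ is the rotation poset of an instance of size at most $9\sqrt{r\omega}$.
\end{lemma}

\begin{proof}
By Dilworth's theorem, partition $P$ into chains of lengths $\ell_1,\dots,\ell_\omega$. For each chain, take as a block the instance of the sequence in Lemma~\ref{lem:chain}, and identify its steps with the elements of the chain. By Lemma~\ref{lem:seq}, the stable matchings of a block correspond to the initial segments of its chain. The total size is at most $9\sum_i\sqrt{\ell_i}\le9\sqrt{r\omega}$.

Whenever $x$ covers $y$ and they lie in different chains, we impose the implication ``if step $x$ is made, then step $y$ is made''. It can be carried by any boy who moves in $x$ together with any girl who moves in $y$. We must choose these pairs to be distinct.

Different ordered pairs of chains use different cross pairs. So fix chains $Q\ne Q'$, and consider the covers with $x\in Q$ and $y\in Q'$. If $(x,y)$ and $(x',y')$ are two of them and $x\le x'$, then $y<y'$. Otherwise $y'\le y<x\le x'$ would put an element strictly between $y'$ and $x'$. The covers can therefore be listed with both coordinates strictly increasing.

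The \emph{cell} of a cover $(x,y)$ is the pair $(t,t')$, where $t$ is the row of $x$ and $t'$ is the row of $y$. Both coordinates of the cell are nondecreasing along the list. So each cell contains a row of $Q$ or a row of $Q'$ that occurs in no earlier cell. Assign the cell to such a row. No row receives two cells. For a cover $(x,y)$ in the cell $(t,t')$, choose the pair as follows.
\begin{itemize}
\item {\bf Case 1,} the cell is assigned to row $t$ of $Q$: take the boy $u_t$ of $Q$, and the girl whom the boy $u_{t'}$ of $Q'$ receives in step $y$.
\item {\bf Case 2,} the cell is assigned to row $t'$ of $Q'$: take the girl $v_{t'}$ of $Q'$, and the boy whom the girl $v_t$ of $Q$ receives in step $x$.
\end{itemize}
In Case 1 the boy determines the cell. The girl then determines $y$, because $u_{t'}$ never repeats a partner. In Case 2, likewise, the girl determines the cell and the boy determines $x$. The two cases use different boys, by the last statement of Lemma~\ref{lem:chain}. So all the pairs are distinct.

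Glue the blocks. The consistent matchings correspond to the closed sets of $P$, and $\preceq$ corresponds to inclusion. If $x$ covers $y$, then the closed set generated by $y$ contains $y$ and not $x$. By Lemma~\ref{lem:glue}, the consistent matchings are therefore exactly the stable matchings. Hence the rotation poset is isomor to $P$.
\end{proof}

\subsection{Weights do not reduce the worst case}

\begin{lemma}\label{lem:posetlow}
Let $1\le\omega\le r$, and let $P$ consist of $\omega$ mutually incomparable chains, each of length at least $\lfloor r/\omega\rfloor$. Every instance with meta-rotation poset $P$ has size at least $\sqrt{r\omega}$.
\end{lemma}

\begin{proof}
Let $M^0$ be the optimal matching that corresponds to the empty set, and $M^i$ the one that corresponds to the $i$th chain. Let $B_i$ be the set of boys whose partners in $M^0$ and $M^i$ differ. For $i\ne j$ we have $M^i\wedge M^j=M^0$, so the sets $B_i$ are disjoint.

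A chain of at least $\lfloor r/\omega\rfloor$ steps leads from $M^0$ to $M^i$ in the lattice. Along it only the boys of $B_i$ move, and they move down their lists within a fixed set of $|B_i|$ girls. Each step moves at least two of them. Hence $|B_i|^2\ge2\lfloor r/\omega\rfloor\ge r/\omega$. Summing $|B_i|$ over $i$ gives the bound.
\end{proof}

A rotation poset is the meta-rotation poset of the zero weight function. So Lemmas~\ref{lem:posetup} and~\ref{lem:posetlow} give:

\begin{theorem}\label{thm:posets}
Let $1\le\omega\le r$. Among posets with $r$ elements and width $\omega$, the worst-case size of a smallest instance having the given meta-rotation poset is between $\sqrt{r\omega}$ and $9\sqrt{r\omega}$. The same bounds hold for rotation posets.
\end{theorem}

\begin{thebibliography}{GMRV26}

\bibitem[ACF18]{ACF18} M.~Aprile, A.~Cevallos and Y.~Faenza. On 2-level polytopes arising in combinatorial settings. \emph{SIAM J. Discrete Math.} 32, 2018. arXiv:1702.03187.

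\bibitem[Bir37]{Bir37} G.~Birkhoff. Rings of sets. \emph{Duke Math. J.} 3, 1937.

\bibitem[Bla84]{Bla84} C.~Blair. Every finite distributive lattice is a set of stable matchings. \emph{J. Combin. Theory Ser. A} 37, 1984.

\bibitem[CR21]{CR21} C.~T. Cheng and W.~Rosenbaum. Stable matchings with restricted preferences: structure and complexity. \emph{Proc. ACM Conference on Economics and Computation}, 2021.

\bibitem[DFFS03]{DFFS03} V.~Dias, G.~da Fonseca, C.~de Figueiredo and J.~Szwarcfiter. The stable marriage problem with restricted pairs. \emph{Theoret. Comput. Sci.} 306, 2003.

\bibitem[EF25]{EF25} C.~En and Y.~Faenza. All finite lattices are stable matching lattices. Preprint, 2025.

\bibitem[Fed92]{Fed92} T.~Feder. A new fixed point approach for stable networks and stable marriages. \emph{J. Comput. System Sci.} 45, 1992.

\bibitem[GI89]{GI89} D.~Gusfield and R.~W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.

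\bibitem[GILS87]{GILS87} D.~Gusfield, R.~Irving, P.~Leather and M.~Saks. Every finite distributive lattice is a set of stable matchings for a small stable marriage instance. \emph{J. Combin. Theory Ser. A} 44, 1987.

\bibitem[GMRV26]{GMRV26} R.~R. Gangam, T.~Mai, N.~Raju and V.~V. Vazirani. Robust stable matchings: dealing with changes in preferences. arXiv:2601.07959, 2026.

\bibitem[GS62]{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly} 69, 1962.

\bibitem[IL86]{IL86} R.~W. Irving and P.~Leather. The complexity of counting stable marriages. \emph{SIAM J. Comput.} 15, 1986.

\bibitem[ILG87]{ILG87} R.~W. Irving, P.~Leather and D.~Gusfield. An efficient algorithm for the ``optimal'' stable marriage. \emph{J. ACM} 34, 1987.

\bibitem[Knu76]{Knu76} D.~E. Knuth. \emph{Mariages stables}. Les Presses de l'Universit\'e de Montr\'eal, 1976.

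\bibitem[MV18]{MV18} T.~Mai and V.~V. Vazirani. A natural generalization of stable matching solved via new insights into ideal cuts. arXiv:1802.06621, 2018.

\bibitem[PQ80]{PQ80} J.-C. Picard and M.~Queyranne. On the structure of all minimum cuts in a network and applications. \emph{Math. Programming Study} 13, 1980.

\bibitem[Rot92]{Rot92} U.~G. Rothblum. Characterization of stable matchings as extreme points of a polytope. \emph{Math. Programming} 54, 1992.

\bibitem[Sta86]{Sta86} R.~P. Stanley. Two poset polytopes. \emph{Discrete Comput. Geom.} 1, 1986.

\bibitem[VV89]{VV89} J.~H. Vande Vate. Linear programming brings marital bliss. \emph{Oper. Res. Lett.} 8, 1989.

\end{thebibliography}
\end{document}
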